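# On the Number of Lagrange Multipliers Needed for Combinations of Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods turn risk minimization into a quadratic program. A convex piecewise linear cost function with $n$ kinks is usually paid for with $n$ Lagrange multipliers at each of the $l$ observations. We show that for almost all weights of the kinks, every exact convex quadratic programming formulation of the empirical risk has at least $\sqrt{l(l+n)}/(4e)$ inequality constraints. We also construct formulations that attain this bound up to a factor $n^{o(1)}$, for every $l$. The construction assumes that, after rescaling, the kinks are integers in a range of length $\Gamma$ and the weights are reals of size at least $1$ and sum at most $\Gamma$, where $\log\Gamma\le n^{o(1)}$. Equality constraints are not counted.

## 1 Introduction

Smola and Schölkopf [17] minimize regularized risk functionals by quadratic programming. Their Remark 11 allows linear combinations of elementary cost functions, each of which receives its own multiplier at each observation. For $n$ terms and $l$ observations this makes $ln$ multipliers. We ask how many are really needed. For piecewise linear costs, under the assumptions stated in the abstract, the answer is about $l+\sqrt{ln}$.

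For one observation this is the problem of describing a polygon by few linear inequalities with auxiliary variables. Regular polygons need $O(\log n)$ [2], generic ones need $\Omega(\sqrt n)$ [6], and $O(n^{2/3})$ always suffice [15]. The order $\sqrt n$ is attained for polygons inscribed in a circle [11], and for all polygons if differences of two programs are allowed [4]. For $l$ observations these results give the upper bound $O(ln^{2/3})$, and no method that treats the observations separately can go below order $l\sqrt n$ for generic costs. Joint formulations of Cartesian products can save a constant fraction of the inequalities [12]. For the empirical risk we know of no published lower bound beyond $\Omega(\sqrt n)$ and the $\Omega(l\log n)$ obtained by counting pieces.

The proofs draw on several earlier ideas. The lower bound combines algebraic independence, as in [6], with the dimension count of Shoup and Smolensky [16] (see also [14]). The construction uses Yannakakis' factorizations [18], sorting networks as in [7, 10], the separation of near and far vertices in [11, 15], and Hrubeš's device of charging a computation to a Hamming distance [8]. Expanders are used as in batch codes [9] and sparse recovery [3]. The routing of sorted requests follows [13], and the labels in Appendix B are inspired by [5].

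Section 2 gives the setting and the two main theorems, and Section 3 proves the lower bound. Section 4 states a theorem that lets all observations share one table. Section 5 applies it to costs that look quadratic on large scales, and Section 6 reduces the general case to those. Section 7 discusses the limits of the results. The two appendices prove the theorem of Section 4.

## 2 Formulations of the Empirical Risk

In a kernel expansion the residuals $r_j=(\hat Af)(\mathbf x_j)-y_j$ are affine functions of the expansion coefficients. Up to normalization, the empirical risk is

$$F(r)=\sum_{j=1}^l c(r_j).\tag{1}$$

We study the cost functions

$$c(r)=\gamma_0+\gamma_1r+\sum_{k=1}^n w_k\,(r-t_k)_+,\qquad t_1<\dots<t_n,\quad w_k>0,\quad n\ge1.\tag{2}$$

The $t_k$ are the *kinks* and the $w_k$ the *weights*. Logarithms are binary.

**Definition 1 (Formulation)**
*A formulation of a function $F$ is a representation*

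$$F(r)=\min\{G(r,z):(r,z)\in P\},$$

*where $G$ is a convex polynomial of degree at most two and $P$ is a polyhedron. The minimum over the empty set is $+\infty$. The size of the formulation is the number of inequalities describing $P$. We write $\mu_l(c)$ for the least size of a formulation of (1).*

Substituting the residuals and adding the regularizer gives a quadratic program with one sign-constrained multiplier per inequality. Equations can be eliminated, so they are not counted.

**Example 2 (One Slack Variable per Term)**
*Minimizing $\sum_{j,k}w_kz_{jk}$ subject to $z_{jk}\ge0$ and $z_{jk}\ge r_j-t_k$ shows $\mu_l(c)\le2ln$. In the dual, each pair of multipliers becomes one box-constrained variable. This is the construction of [17].*

As in [17], the observations may come from $q$ measurement procedures with separate cost functions.

**Theorem 3 (Lower Bound)**
*Let $c_1,\dots,c_q$ have the form (2). Suppose that their $qn$ weights are algebraically independent over the field $\mathbb K$ generated by their kinks and their coefficients $\gamma_0,\gamma_1$. Then every formulation of $\sum_{i=1}^q\sum_{j=1}^lc_i(r_{ij})$ has size at least*

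$$\frac q{4e}\sqrt{l(l+n)}.$$

For fixed kinks and affine parts, the hypothesis holds for Lebesgue almost all weights.

**Theorem 4 (Upper Bound)**
*For every $\delta>0$ there is a constant $C$ with the following property. Let $\Gamma\ge2$, and let $c$ have the form (2) with integer kinks, $t_n-t_1\le\Gamma$, and real weights $w_k\ge1$ satisfying $\sum_kw_k\le\Gamma$. Then for every $l\ge1$,*

$$\mu_l(c)\le C(\log\Gamma)^C\,n^\delta\sqrt{l(l+n)}.$$

*The formulation has a linear objective.*

Rescaling the argument or the values of $c$ does not change $\mu_l(c)$. For $q$ costs we add $q$ such formulations. So under the hypotheses of both theorems, and for $\log\Gamma\le n^{o(1)}$, the optimal size is $n^{o(1)}q\sqrt{l(l+n)}$.

**Example 5 (A Sample of Intermediate Size)**
*Take $t_k=k$, algebraically independent weights in $[1,2]$, and $l=\sqrt n$. Example 2 has size of order $n^{3/2}$, and [15] gives $n^{7/6}$. Any method that treats the observations separately needs order $n$. The optimal size is $n^{3/4+o(1)}$.*

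## 3 A Lower Bound for Generic Weights

**Proof of Theorem 3:**
Let $F$ be the function in the theorem and take a formulation of size $m$. Introduce the slacks $s\in\mathbb R^m$ of its inequalities, and minimize over $z$ for fixed $(r,s)$. This inner problem has only equality constraints and is bounded below for some $(r,s)$. Its value is therefore a convex quadratic on the affine space where it is feasible. With $v=(1,r,s)\in\mathbb R^N$ and $N=1+ql+m$, we obtain

$$F(r)=\min_s\{\tfrac12v^\top Qv:\ Av=0,\ s\ge0\}$$

for $N\times N$ matrices $Q=Q^\top$ and $A$. A feasible $v$ is optimal if and only if there is $u\in\mathbb R^N$ such that the $s$-components $\lambda$ of $Qv+A^\top u$ satisfy

$$\lambda_i\ge0,\qquad\lambda_is_i=0\qquad(1\le i\le m).\tag{3}$$

We first show $m\ge ql$. For each coordinate choose two values that are not kinks and are separated by a kink. This gives $2^{ql}$ points $r$. Choose an optimal pair $(v,u)$ for each.

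Suppose two of these pairs had the same set $\{i:s_i=0\}$. Then their convex combinations would satisfy (3), so $F$ would be a polynomial on the segment between the two points. This is impossible, since $F$ is affine near the ends of that segment and has a kink inside it. Hence $2^m\ge2^{ql}$.

Next let $\partial$ be a derivation of the field $\mathbb R$ that vanishes on $\mathbb K$, and let $r$ have entries in $\mathbb K$. Applying $\partial$ to $F(r)=\frac12v^\top Qv+u^\top Av$ gives

$$\partial F(r)=\tfrac12v^\top(\partial Q)v+u^\top(\partial A)v+(\partial u)^\top Av+(Qv+A^\top u)^\top\partial v.$$

The third term is zero. The fourth equals $\sum_i\lambda_i\,\partial s_i$, which is zero because $\lambda_i\ne0$ forces $s_i=0$. Thus $\partial F(r)$ is a fixed quadratic form evaluated at $(v,u)$.

By algebraic independence, partial differentiation with respect to a weight is a derivation over $\mathbb K$ of the field generated by the weights. In characteristic zero it extends to $\mathbb R$. Writing $t_{ik}$ for the kinks of $c_i$, we conclude that all $qn$ numbers $\sum_j(r_{ij}-t_{ik})_+$ are fixed quadratic forms in $(v,u)$.

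Put $t_{i,n+1}=t_{in}+1$ and let each $r_{ij}$ range over $t_{i1},\dots,t_{i,n+1}$. The counts

$$h_{ik}=\#\{j:r_{ij}=t_{i,k+1}\},\qquad 1\le k\le n,$$

are obtained from those $qn$ numbers by inverting a triangular matrix. So there is a quadratic map $\Psi:\mathbb R^{2N}\to\mathbb R^{qn}$ whose image contains every nonnegative integer array $h$ with $\sum_kh_{ik}\le l$ for each $i$.

Consider the polynomials of degree at most $l$ in each of the $q$ groups of variables. Only the zero polynomial vanishes on all these arrays, since evaluation is triangular in the basis of products of binomial coefficients. Composition with $\Psi$ is therefore injective on this space. Comparing dimensions gives

$$\Big(\frac{n+l}l\Big)^{ql}\le\binom{n+l}l^q\le\binom{2N+2ql}{2ql}\le\Big(\frac{e(N+ql)}{ql}\Big)^{2ql}.$$

Since $N+ql=m+2ql+1\le4m$, the theorem follows. ∎

## 4 Factorizations and Shared Tables

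We work with functions of two arguments, called left and right. A quantity is *left* or *right* if it depends only on that argument. We write $X\preceq Y$ *at cost* $m$ if

$$Y-X=\sum_{i=1}^mU_iV_i$$

with left quantities $U_i\ge0$ and right quantities $V_i\ge0$. Such relations can be added and chained, and their costs add. The definition is symmetric in the two sides.

**Lemma 6 (Grouping)**
*Let $S$ be a left set of indices. For $j\in S$ let $W_j\in[-1,1]^g$ be a left vector, and let $\sigma_j$ be a left quantity with values in a fixed set of size $N$. For each value $\sigma$ let $\theta(\sigma)\in\mathbb R^g$ and $v(\sigma)\ge\|\theta(\sigma)\|_1$ be right quantities. Then, at cost $(2g+1)N$,*

$$\sum_{j\in S}\langle\theta(\sigma_j),W_j\rangle\preceq\sum_{j\in S}v(\sigma_j).$$

**Proof:**
Write

$$v-\langle\theta,W\rangle=(v-\|\theta\|_1)+\sum_i\big(\theta_i^+(1-W_i)+\theta_i^-(1+W_i)\big)$$

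and collect the indices with equal $\sigma_j$. ∎

We use the case $g=0$ constantly. It says that a pointwise inequality can be summed over $j$ at cost $N$ if it involves $j$ and the left argument only through a statistic with $N$ values.

For a convex piecewise linear $c$ on a compact interval, call the kinks and the endpoints *vertices*. Represent each linear piece by its midpoint $b$, and let $\alpha_b$ be the affine function that agrees with $c$ on it. We set $c=+\infty$ outside the interval.

**Lemma 7 (From a Factorization to a Formulation)**
*Let the left argument be a sequence of midpoints $b_1\le\dots\le b_l$, and the right argument a sequence of vertices $a_1\le\dots\le a_l$. If*

$$0\preceq\sum_j\big(c(a_j)-\alpha_{b_j}(a_j)\big)$$

*at cost $m$, then (1) has a formulation of size $m+O(l\log^22l)$ with linear objective.*

**Proof:**
Pass $r$ through Batcher's sorting network, which has $O(l\log^22l)$ comparators [1]. Describe a comparator $(u,v)\mapsto(u',v')$ by

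$$u'+v'=u+v,\qquad v'\ge u,\qquad v'\ge v.$$

Require the output $r'$ to be sorted and to lie in the domain. Convexity gives $F(r)\le F(r')$, and the sorted rearrangement of $r$ is feasible.

Let $\sum_iU_i(b)V_i(a)$ be the given factorization. Minimize $\tau$ subject to $z\ge0$ and the equations

$$\tau-\sum_j\alpha_{b_j}(r'_j)=\sum_iU_i(b)z_i\qquad\text{for all }b.$$

Choosing pieces that contain the $r'_j$ shows $\tau\ge F(r')$.

Conversely, round each $r'_j$ to a neighbouring vertex without bias, using one common uniform random threshold. The result $a$ is sorted, and $\mathbb E F(a)=F(r')$. Hence $z_i=\mathbb E V_i(a)$ and $\tau=F(r')$ are feasible. ∎

From now on $D$ is a fixed positive integer, and $B,K,l$ are powers of two with

$$16l\le K\le B^D/8,\tag{4}$$

where $B$ exceeds a constant depending on $D$. The letter $\Lambda$ denotes a number at most $(\log B)^{C}$, with $C$ depending only on $D$. Its value may change from line to line.

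For real $x$ put $x^{(k)}=\lfloor x/2^k\rfloor$. Define

$$\phi_k(x,y)=\mathbf 1\big[x^{(k)}-y^{(k)}\not\equiv0,\pm1\pmod8\big].$$

For left $x$ and right $y$ we have $0\preceq\phi_k(x,y)$ at cost $8$. Moreover $\phi_k(x,y)=1$ implies $|x-y|>2^k$.

**Theorem 8 (Shared Table)**
*Fix a table $T:\mathbb Z\to[-1,1]^g$. Let $(x_j)$ be a left and $(y_j)$ a right nondecreasing sequence of $l$ integers in $[K,2K)$. Let $\theta_j$ be right vectors with $\|\theta_j\|_1\le1$. Denote by $y_j^*$ the integer in $[x_j-16,x_j+16)$ congruent to $y_j$ modulo $32$. Then*

$$\sum_j\langle\theta_j,T[y_j^*]-T[y_j]\rangle\preceq\Lambda\sum_j\sum_{k\ge0}2^k\phi_k(x_j,y_j)$$

*at cost $\Lambda B^3(K+lg)$.*

The proof is in Appendix B. The left side of the relation is the error made by inferring the address $y_j$ from its residue, and the right side vanishes when all $x_j$ and $y_j$ are adjacent or equal. The relevant part of the table has about $Kg$ entries, whereas the cost is about $K+lg$. Balancing these two terms with $Kg\approx n$ produces $\sqrt{ln}$.

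## 5 Regular Cost Functions

Call a convex piecewise linear function on $\mathbb R$ *regular* if any subgradients $s$ at $u$ and $s'$ at $u'>u$ satisfy

$$\tfrac12(u'-u)-2\le s'-s\le2(u'-u)+4.\tag{5}$$

**Proposition 9 (Regular Costs)**
*Let $c$ be regular and $p\ge1$. Suppose that each interval $[z,z+1)$, $z\in\mathbb Z$, carries a list of $g$ of its points, repetitions allowed, which lie in $2^{-p}\mathbb Z$ and include its kinks. Let $0$ and $K_0\in(0,K)$ be listed points. For the restriction of $c$ to $[0,K_0]$, the function (1) has a formulation of size at most $\Lambda B^5(K+lgp)$ with linear objective.*

**Proof:**
We verify the hypothesis of Lemma 7. Consider one coordinate, with vertex $a$ and midpoint $b$, and put $\beta=c-\alpha_b\ge0$. With $\Delta=|r-b|$, integration of (5) gives

$$\beta(r)\le\Delta^2+4\Delta,\qquad\beta(r)\ge\Delta^2/16\quad\text{if }\Delta\ge8.\tag{6}$$

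*Decomposition.* For $0\le\nu\le D$, a $\nu$-cell is an interval $[zB^\nu,(z+1)B^\nu)$. Let $\beta_\nu$ be the linear interpolant of $\beta$ on $B^\nu\mathbb Z$, and let $\beta_{-1}=\beta$. The functions $e_\nu=\beta_\nu-\beta_{\nu-1}$ do not depend on $b$. Convexity and (5) give $0\le e_\nu\le2B^{2\nu}$.

Put $\kappa=2^{-11}$, and let $\bar\beta_\nu$ be the interpolant on $B^\nu\mathbb Z$ of $\min(\beta,\kappa B^{2\nu+2})$.

With $L_\nu=B^{\nu+1}/32$, define the window

$$\big[(\lfloor b/L_\nu\rfloor-16)L_\nu,\ (\lfloor b/L_\nu\rfloor+16)L_\nu\big).$$

It is a union of $\nu$-cells, has length $B^{\nu+1}$, and contains all points within $B^{\nu+1}/4$ of $b$. Let $a_\nu$ be its point congruent to $a$ modulo $B^{\nu+1}$. Fix a position of $a$ in the list of its $0$-cell, and let $\tilde a$ be the point at that position in the list of the $0$-cell of $a_0$. Put

$$N_0=\bar\beta_0(\tilde a)-e_0(\tilde a),\qquad N_\nu=\bar\beta_\nu(a_\nu)-e_\nu(a_\nu)-\bar\beta_{\nu-1}(a_{\nu-1})\quad(\nu\ge1),$$

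$$E=\big[e_0(a)-e_0(\tilde a)\big]+\sum_{\nu=1}^D\big[e_\nu(a)-e_\nu(a_\nu)\big]+\big[\bar\beta_0(\tilde a)-\bar\beta_0(a_0)\big].$$

By (4) and (6) we have $a_D=a$ and $\bar\beta_D(a)=\beta_D(a)$. Telescoping gives

$$\beta(a)=\sum_{\nu=0}^DN_\nu-E.\tag{7}$$

We compare both parts with

$$\Phi=\sum_{2^k\ge L_0}4^k\phi_k(b,a).$$

*The main terms.* Let $r=a_\nu$ for $\nu\ge1$ and $r=\tilde a$ for $\nu=0$, so that $\Delta=|r-b|\le B^{\nu+1}$. Put $\Delta_0=8$ and $\Delta_\nu=B^\nu/8$ for $\nu\ge1$. We claim that

$$N_\nu\ge2^{-18}\Delta^2\,\mathbf 1[\Delta\ge\Delta_\nu].\tag{8}$$

Suppose first that $\beta>\kappa B^{2\nu+2}$ at an endpoint of the $\nu$-cell of $r$. By (6), and since $B$ is large, both endpoints have distance at least $\frac12\sqrt\kappa B^{\nu+1}$ from $b$. Hence $\bar\beta_\nu(r)\ge\kappa B^{2\nu+2}/64$. The terms subtracted in $N_\nu$ total at most $3B^{2\nu}$, and (8) follows.

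Otherwise $\bar\beta_\nu(r)-e_\nu(r)=\beta_{\nu-1}(r)$. There are three cases.

- If $\nu=0$, then (8) follows from (6).
- If $\nu\ge1$ and $\Delta<\Delta_\nu$, then $a_{\nu-1}=r$, so $N_\nu=\beta_{\nu-1}(r)-\bar\beta_{\nu-1}(r)\ge0$.
- If $\nu\ge1$ and $\Delta\ge\Delta_\nu$, then $N_\nu\ge\Delta^2/16-\kappa B^{2\nu}\ge\Delta^2/32$.

Split $\Phi=\sum_{\nu=0}^D\Phi_\nu$, where $\Phi_0$ contains the terms with $L_0\le2^k\le B/8$, and $\Phi_\nu$ those with $B^\nu/8<2^k\le B^{\nu+1}/8$. The remaining terms vanish. In $\Phi_\nu$ we have $\phi_k(b,a)=\phi_k(b,r)$, which is zero unless $\Delta>2^k\ge\Delta_\nu$. Summing a geometric series and using (8) gives

$$N_\nu-2^{-19}\Phi_\nu\ge0.$$

For $\nu\ge1$ this holds for all real $a$. As a function of $a$, the difference is $B^{\nu+1}$-periodic and affine on each $(\nu-1)$-cell. It is therefore a nonnegative combination of $2B^2$ fixed nonnegative functions of $a$. For $\nu=0$ it depends on $a$ only through $\lfloor a\rfloor\bmod B$ and the position in the list. Thus

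$$2^{-19}\Phi\preceq\sum_\nu N_\nu\quad\text{at cost }2DB^2+gB.\tag{9}$$

*The error terms.* We now sum over the coordinates $j$. At level $\nu$ we apply Theorem 8 with

$$x_j=K+\lfloor b_j/L_\nu\rfloor,\qquad y_j=K+\lfloor a_j/L_\nu\rfloor.$$

Row $K+z$ of the table describes the interval $[zL_\nu,(z+1)L_\nu]$. In each coordinate, row $y$ then belongs to $a$ and row $y^*$ to $a_\nu$.

For $\nu\ge1$, a row lists the values of $e_\nu/(2B^{2\nu})$ at the at most $B^2$ points of $B^{\nu-1}\mathbb Z$ in its interval. Linear interpolation expresses $(e_\nu(a)-e_\nu(a_\nu))/(2B^{2\nu})$ in the form required by Theorem 8.

For $\nu=0$, a row contains, for each listed point in the corresponding $0$-cells, the value of $e_0/2$ and the $p$ binary digits of its fractional part. This takes care of $e_0(a)-e_0(\tilde a)$.

For the last term of $E$, let $\xi_i$ and $\tilde\xi_i$ be the digits of the fractional parts of $a$ and $\tilde a$. On the cell of $a_0$, the function $\bar\beta_0$ is affine with slope at most $3B$ in absolute value. Hence

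$$\bar\beta_0(\tilde a)-\bar\beta_0(a_0)\preceq3B\sum_{i=1}^p2^{-i}(1-2\xi_i)(\tilde\xi_i-\xi_i),$$

since $(1-2\xi_i)(\tilde\xi_i-\xi_i)=|\tilde\xi_i-\xi_i|$. The cost is $2gBp$, because the inequality for digit $i$ depends on $a$ only through $\xi_i$, the residue $\lfloor a\rfloor\bmod B$ and the list position. The new sum has the form required by Theorem 8.

Each application at level $\nu$ is multiplied by at most $3B^{2\nu+1}$, and $\sum_k2^k\phi_k(x,y)\preceq L_\nu^{-2}\Phi$. Writing $E^j$ and $\Phi^j$ for the values in coordinate $j$, we obtain

$$\sum_jE^j\preceq\frac\Lambda B\sum_j\Phi^j\quad\text{at cost }\Lambda B^5(K+lgp).$$

For large $B$ we have $\Lambda/B\le2^{-19}$. Together with (7) and (9), this is the hypothesis of Lemma 7. ∎

## 6 General Combinations of Cost Functions

Formulations can be combined under sums and under infimal convolutions

$$(c'\,\square\,c'')(r)=\min_u\big(c'(u)+c''(r-u)\big).$$

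In both cases the sizes add, and linear objectives stay linear. Up to translation, the graph of $c'\,\square\,c''$ consists of the segments of both graphs, arranged by increasing slope.

**Proof of Theorem 4:**
Splitting the sample into batches, we may assume $l\le n$. We then round $l$ up to a power of two and fix the extra residuals.

Put $D=\lceil7/\delta\rceil$. Choose a sufficiently large power of two $B=O_D(n^{1/D})$ with $B^D\ge256n$. Let

$$g=\big\lceil\max(B,\sqrt{n/l})\big\rceil,$$

and let $K$ be the least power of two that is at least $\max(16l,2\lceil n/g\rceil)$. Then (4) holds.

The cost $c$ is the infimal convolution of its restriction to $[t_1,t_n]$ with a function having two linear pieces. It therefore suffices to treat the following class of convex piecewise linear functions. The domain has length at most $\Gamma$, the vertices are integers, and the weights are at least $1$ with sum at most $\Gamma$.

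Take such a function with $n'\le n$ pieces. Group the pieces into $\lceil n'/g\rceil$ blocks, each of at most $g$ consecutive pieces. For a block with interior kinks, let $U$ be its length and $V$ the total weight of those kinks. Classify these blocks by $(\lfloor\log U\rfloor,\lfloor\log V\rfloor)$. There are at most $(1+\log\Gamma)^2$ classes.

Write the function as a sum. One summand carries the affine part and the kinks between blocks, and so has at most $\lceil n'/g\rceil$ pieces. For each class, another summand carries the interior kinks of the blocks in that class.

Each summand of the second kind equals $c'\,\square\,c''$, where $c'$ consists of its segments over the blocks in the class and $c''$ of its segments over the other blocks. The function $c''$ again satisfies our assumptions and has at most $\lceil n'/g\rceil$ pieces.

Translate $c'$ to start at $0$ and rescale by powers of two, so that all its blocks have $U,V\in[1,2)$. Its domain then has length less than $K$. Extend it to $\mathbb R$ by blocks of length one with a kink of weight one in the middle.

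An interval of length $u$ contains at least $u/2-2$ whole blocks and meets the interiors of at most $u+2$. So the extension is regular. Each $0$-cell contains at most $2g$ kinks and domain endpoints, all in $2^{-p}\mathbb Z$ for $p=\lceil\log\Gamma\rceil+1$. Proposition 9 gives a formulation for $c'$ of size

$$\Lambda B^5(K+2lgp)\le\Lambda B^6(\log\Gamma)\sqrt{l(l+n)}.$$

Repeat the decomposition on the functions with at most $\lceil n'/g\rceil$ pieces. Since $g^D\ge n$, after $D$ rounds only functions with at most one piece remain, and these need $2l$ inequalities each. In total $O_D((\log2\Gamma)^{2D})$ functions occur. Finally $\Lambda B^6=O_\delta(n^\delta)$, which proves the theorem. ∎

**Example 10 (Arbitrary Lipschitz Costs)**
*Let $c$ be convex and $1$-Lipschitz on $[-1,1]$, and let $0<\varepsilon\le1/2$. For every $\delta>0$ there is a convex $\tilde c$ within $\varepsilon$ of $c$ on $[-1,1]$ such that*

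$$\mu_l(\tilde c)=O_\delta\big(\varepsilon^{-\delta}(l+\sqrt l\,\varepsilon^{-1/4})\big).$$

To see this, put $n=\lceil2/\sqrt\varepsilon\rceil$. Split $[-1,1]$ into at most $n$ intervals inside each of which $r+c'(r)$ grows by at most $4/n$. Linear interpolation has error at most $n^{-2}\le\varepsilon/4$, and the total weight is at most $2$.

Round the kinks towards zero to multiples of $\varepsilon/8$, and delete those of weight below $\varepsilon/(4n)$. These two steps add errors of at most $\varepsilon/4$ and $\varepsilon/2$. Unless the result is affine, Theorem 4 applies after rescaling, with $\Gamma=O(n/\varepsilon)$.

## 7 Discussion

Under the hypotheses of Theorems 3 and 4, with $\log\Gamma\le n^{o(1)}$, the number of multipliers per observation is $n^{o(1)}\sqrt{1+n/l}$. It falls from about $\sqrt n$ to $n^{o(1)}$ as the sample grows from one observation to about $n$. The savings below $\sqrt n$ come from sharing a cost function. If every observation has its own generic cost, Theorem 3 with $l=1$ shows that order $\sqrt n$ per observation is unavoidable.

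The results concern the number of inequalities and make no claim about running time. The constants in the construction are large and its equations are dense. The lower bound is for exact formulations, so it does not show that Example 10 is optimal.

The upper bound is unchanged if we add a quadratic to $c$ or take the infimal convolution with a quadratic, which smooths the kinks in Huber's manner. We have not treated combinations with many different curvatures. It also remains open whether the grid assumption and the factors $n^\delta$ and $(\log\Gamma)^C$ can be removed from Theorem 4.

## A Guesses, Routing and Interpolation

In the appendices indices start at $0$, and addresses are integers in $[0,4K)$. We write $\operatorname{ham}$ for the Hamming distance of binary expansions, and $\operatorname{len}(u)$ for the number of significant binary digits of $u\bmod8K$.

For a left address $x$ and a right address $y\in[1,3K]$, the *guess* $\hat x$ is the element of $\{y-1,y,y+1,y+2\}$ congruent to $x$ modulo $4$. Once this residue is fixed, the guess is a right quantity that is nondecreasing in $y$. Put $\rho(x,y)=\operatorname{ham}(x,\hat x)$.

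**Lemma 11 (Wrong Guesses)**
*At cost $\Lambda$ we have*

$$\rho(x,y)\preceq\Lambda\sum_{k\ge0}\phi_k(x,y),\tag{10}$$

$$\mathbf 1\big[\operatorname{len}(x'-x)\ne\operatorname{len}(\hat x'-\hat x)\big]\preceq\rho(x,y)+\rho(x',y').\tag{11}$$

**Proof:**
Let $\delta_k=\mathbf 1[x^{(k)}\not\equiv\hat x^{(k)}\pmod4]$, so that $\delta_0=0$. If $\phi_k=0$, then $x^{(k)}-\hat x^{(k)}$ is congruent modulo $8$ to an element of $[-3,2]$. If also $\delta_k=0$, this element is zero and $\delta_{k+1}=0$. Thus $\delta_{k+1}\le\delta_k+\phi_k$.

This inequality involves $x$ only through $x\bmod4$ and $x^{(k)}\bmod8$. So does the inequality saying that the mismatch in bit $k$ is at most $\delta_k$. Chaining them proves (10).

For (11), subtract bit by bit from the least significant end. Keep as state the borrow and the position of the last $1$ produced. The states for the true and the guessed addresses can differ after a step only if they differed before it or one of the two current bits is wrong. This inequality involves the left side only through a state, two bits and two residues. Chaining these inequalities proves (11). ∎

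**Lemma 12 (Routing)**
*Let $S\subseteq\{0,\dots,l-1\}$ be a left set and let $x_j$ be left addresses. Let $z_0\le\dots\le z_{l-1}$ be right addresses, and let $\psi$ be a right function from addresses to $[-1,1]$. Then*

$$\sum_{j\in S}\big(\psi(x_j)-\psi(z_j)\big)\preceq\Lambda\sum_{j\in S}\operatorname{ham}(x_j,z_j)$$

*at cost $\Lambda B^2K$.*

**Proof:**
A pair $P=(j,x)$ has $2D$ digits in base $B$. Move it through nodes $\nu_0(P),\dots,\nu_{2D}(P)\in[0,5K)$ as follows. Start at $j$. Add the digits of $x$ with their place values, most significant first. Then subtract those of $j$, least significant first, ending at $x$. A digit is *live* until it has been subtracted.

Call the pairs $(j,z_j)$ *reference pairs*. Each node is the sum of a leading part of $j$ and a leading part of $x$, and both parts are nondecreasing along the reference pairs. Hence reference pairs at the same node at the same time agree in all live digits.

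For a digit $k$ live at time $\tau$, let $m_{\tau,k}(P)=0$ if some reference pair has the same node at time $\tau$ and the same digit $k$ as $P$. Otherwise let $m_{\tau,k}(P)=1$. Let $\psi_\tau(P)=\psi(z_i)$ if a reference pair $(i,z_i)$ is at that node at that time, and let $\psi_\tau(P)=0$ if none is.

Let $k^*$ be the digit used in the step after time $\tau$. If $m_{\tau,k^*}(P)=0$, the reference pairs at the node of $P$ move along with it. Therefore

$$m_{\tau+1,k}\le m_{\tau,k}+m_{\tau,k^*},\qquad\psi_{\tau+1}-\psi_\tau\le2m_{\tau,k^*}.$$

Initially $\psi_0(P)=\psi(z_j)$, and $m_{0,k}$ is at most the number of bits of digit $k$ in which $P$ and $(j,z_j)$ differ. At the end, $\psi(x)-\psi_{2D}(P)\le m_{2D,k}(P)$ for any digit $k$ of $x$.

Each of these inequalities involves $P$ only through one node and at most two digits. Sum them over $P=(j,x_j)$, $j\in S$, by Lemma 6 and chain the results. ∎

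**Lemma 13 (Interpolation)**
*There are $d=O(\log K)$ maps $\eta_1,\dots,\eta_d$ from addresses to $\{1,\dots,256B\}$ with the following property. For every set $Z$ of at most $B$ addresses there are functions*

$$\chi_\lambda(u)=\sum_{s=1}^d\zeta_\lambda(s,\eta_s(u)),\qquad\lambda\in Z,$$

*such that $\chi_\lambda(u)=\mathbf 1[u=\lambda]$ for $u\in Z$, and $\sum_\lambda|\zeta_\lambda(s,v)|\le1$ for all $s,v$.*

**Proof:**
Take $d\ge\log16K$ divisible by $4$, and choose the maps at random. Call the pairs $(s,\eta_s(\lambda))$ the *slots* of $\lambda$.

For a set of $u\le B$ addresses, reveal the $du$ slots one at a time. Each repeats an earlier slot with conditional probability at most $1/256$. So at least $du/4$ repetitions occur with probability at most $2^{du}256^{-du/4}=2^{-du}$. As $\sum_{u\ge1}(4K)^u2^{-du}<1$, we can fix maps for which every such set has at least $3du/4$ distinct slots.

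By Hall's theorem we can reserve $3d/4$ of the slots of each $\lambda\in Z$, with no slot reserved twice. For $f\in\mathbb R^Z$, let $Ef$ equal $4f(\lambda)/(3d)$ on the slots reserved for $\lambda$, and zero on unreserved slots. Let $R$ sum a function over the slots of each element of $Z$.

In the maximum norm, $\|RE-I\|\le1/3$. Hence $E(RE)^{-1}$ is a right inverse of $R$ with norm at most $2/d\le1$. Take the $\zeta_\lambda$ to be its columns. ∎

## B Proof of Theorem 8

We first treat requests that are well separated from their successors. Let $(x_j)$ and $(y_j)$ be as in Theorem 8. Put $x_j=y_j=3K$ for $j\ge l$, and write $\rho_j=\rho(x_j,y_j)$.

**Lemma 14 (Isolated Requests)**
*In the setting of Theorem 8, suppose that $\theta_j=0$ whenever $y_{j+1}-y_j\le10$. Then*

$$\sum_{j<l}\langle\theta_j,T[x_j]-T[\hat x_j]\rangle\preceq\Lambda\sum_{j<l}\rho_j$$

*at cost $\Lambda B^3(K+lg)$.*

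**Proof:**
The plan is to replace $\theta_j$ by a function of the address alone, so that Lemma 12 applies.

*Types.* Let $H\le D$ be the least integer with $B^H\ge l$. An *$h$-group* consists of the indices with a given value of $\lfloor j/B^h\rfloor$. For $0\le h\le H$ put

$$k_h=\operatorname{len}(x_{j+B^h}-x_j).$$

The *type* $\omega_j$ records $x_j\bmod4$ and, for each $h$, the four quantities

$$x_{j+B^h}\bmod4,\qquad k_h,\qquad\lfloor j/B^h\rfloor\bmod2,\qquad\lfloor x_j/2^{k_h-2}\rfloor\bmod8.$$

It is a left quantity with at most $\Lambda$ values.

For a type $\omega$ that can occur, form guesses using the residues recorded in $\omega$. Let $J_\omega$ be the set of indices $j<l$ whose type, recomputed from these guesses, is $\omega$. This is a right set. Put $\iota_j=\mathbf 1[j\notin J_{\omega_j}]$.

If $\iota_j=1$, then a recorded length or a recorded bit of $x_j$ differs from its guess. This implication involves the left side only through $\omega_j$. By (11),

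$$\sum_j\iota_j\preceq\Lambda\sum_j\rho_j\quad\text{at cost }\Lambda l.\tag{12}$$

By Lemma 6 with the statistic $(j,\omega_j)$, the summands in the lemma that have $\iota_j=1$ contribute $\preceq2\sum_j\iota_j$, at cost $\Lambda lg$. If $\iota_j=0$ and $k_0\le3$, then $y_{j+1}-y_j\le10$ and so $\theta_j=0$.

It remains to treat one type $\omega$ with $k_0\ge4$, and hence with all $k_h\ge4$. Write $S=\{j:\omega_j=\omega\}$ and $J=J_\omega$. Let $z_j$ be the guess for $x_j$ with the residue recorded in $\omega$. The sequence $(z_j)$ is right and nondecreasing. Define the *label* $\lambda_h(x)=\lfloor x/2^{k_h-2}\rfloor$.

*Labels identify groups.* Let $j<j'$ lie in $J$. Two guesses at the same index differ by at most $3$.

- If $j'\ge j+B^h$, then $z_{j'}-z_j\ge2^{k_h-1}-3\ge2^{k_h-2}$, so the labels of $z_j$ and $z_{j'}$ differ.
- If $j'<j+B^h$, then $z_{j'}-z_j<2^{k_h}+3$. The labels differ by at most $5$ and agree modulo $8$, so they are equal.

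By the recorded parity, $j'<j+B^h$ holds exactly when $j$ and $j'$ lie in one $h$-group. Call a group *occupied* if it meets $J$. We have shown that each occupied $h$-group $I$ has a well-defined label $\lambda_I$, and that these labels are distinct.

*Removing the index.* Put $\Theta_0(\{j\},x)=\mathbf 1[j\in J]\,\theta_j$. For an $(h+1)$-group $G$, apply Lemma 13 to the labels of its occupied subgroups $I$, and write $\chi_I,\zeta_I$ for the resulting functions. Define

$$\Theta_{h+1}(G,x)=\sum_I\chi_I(\lambda_h(x))\,\Theta_h(I,x).$$

We also write $\Theta_h(j,x)$ for the value at the $h$-group of $j$. These are right functions, and induction gives three properties.

- $\Theta_h(j,z_j)=\theta_j$ for $j\in J$.
- $\Theta_h$ vanishes on unoccupied groups.
- $\Theta_h$ is a sum of $d^h$ terms $\Theta_h^{\mathbf s}$, indexed by $\mathbf s=(s_0,\dots,s_{h-1})$. Each has $\ell_1$-norm at most $1$ and depends on $x$ only through the values $\eta_{s_i}(\lambda_i(x))$, $i<h$.

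There is only one $H$-group. So $\psi(x)=\langle\Theta_H(0,x),T[x]\rangle$ is a right function of the address, with $|\psi|\le d^H$. We have

$$\begin{aligned}\sum_{j\in S\cap J}\langle\theta_j,T[x_j]-T[z_j]\rangle={}&\sum_{h<H}\sum_{j\in S}\big\langle\Theta_h(j,x_j)-\Theta_{h+1}(j,x_j),\,T[x_j]\big\rangle\\&+\sum_{j\in S}\big(\psi(x_j)-\psi(z_j)\big)+\sum_{j\in S\setminus J}\psi(z_j).\end{aligned}$$

Lemma 12 handles the second sum, and (12) handles the third.

For the first sum, let $j\in I\subseteq G$. If $I$ is occupied, then

$$\Theta_h(I,x)-\Theta_{h+1}(G,x)=\sum_{\mathbf s,s}\ \sum_{I'}\big[\zeta_{I'}(s,\eta_s(\lambda_I))-\zeta_{I'}(s,\eta_s(\lambda_h(x)))\big]\Theta_h^{\mathbf s}(I',x),$$

where $I'$ runs over the occupied subgroups of $G$. If $I$ is unoccupied, the same formula holds without the first $\zeta_{I'}$.

For fixed $(\mathbf s,s)$ the inner sum has norm at most $2$. It depends on $(j,x)$ only through $I$ and $h+1$ values of the maps $\eta$. This is a statistic with

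$$(l/B^h)(256B)^{h+1}\le\Lambda Bl$$

values. The inner sum vanishes if $I$ is occupied and $\eta_s(\lambda_h(x))=\eta_s(\lambda_I)$.

Let $m_j$ indicate that this last condition fails at $x=x_j$. By Lemma 6, the contribution of $(\mathbf s,s)$ is $\preceq2\sum_{j\in S}m_j$ at cost $\Lambda Blg$. Furthermore, at cost $\Lambda Bl$,

$$\sum_{j\in S}m_j\preceq\sum_{j\in S}\iota_j+\sum_{j\in S}\mathbf 1\big[\eta_s(\lambda_h(x_j))\ne\eta_s(\lambda_h(z_j))\big].$$

In the last sum, split $S$ according to the value $v=\eta_s(\lambda_h(x_j))$. On each part apply Lemma 12 to the function $\mathbf 1[\eta_s(\lambda_h(\cdot))=v]$. This bounds the sum by $\Lambda\sum_j\rho_j$ at cost $\Lambda B^3K$.

Adding over the at most $\Lambda$ choices of $\omega,h,\mathbf s,s$ proves the lemma. ∎

Requests that lie close together will now share one longer row.

**Proof of Theorem 8:**
Let $0\le k\le\log l$. The *$k$-window* of an integer $X$ is

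$$\{u\in\mathbb Z:X-16\le u^{(k)}<X+16\}.$$

It is a complete system of residues modulo $32\cdot2^k$. Let $T_k[X]$ list the rows $T[u]$ of this window, indexed by residue. It has $32\cdot2^kg$ entries.

Let $j(k)$ be the last index $i$ with $i^{(k)}=j^{(k)}$. Let $u_{j,k}$ be the element of the $k$-window of $x_{j(k)}^{(k)}$ that is congruent to $y_j$. Thus $u_{j,0}=y_j^*$.

Let $k_j$ be the largest $k\le\log l$ such that

$$y_{j(h)}^{(h)}-y_j^{(h)}\le10\quad\text{for all }h\le k.$$

This is a right quantity, and

$$T[y_j^*]-T[y_j]=\big(T[u_{j,k_j}]-T[y_j]\big)+\sum_{k<k_j}\big(T[u_{j,k}]-T[u_{j,k+1}]\big).\tag{13}$$

Fix $k$. At level $k$ we use the $l/2^k$ indices $i$ of the form $j(k)$, with addresses $x_i^{(k)}$ and $y_i^{(k)}$ in $[K/2^k,2K/2^k)$. For a given $j$ write $i=j(k)$ and $X=x_i^{(k)}$, and let $\hat X$ be the guess for $X$ formed from $y_i^{(k)}$. If $k\le k_j$, then $-1\le\hat X-y_j^{(k)}\le12$, so $y_j$ lies in the $k$-window of $\hat X$.

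*Terms with $k=k_j$.* Here $T[u_{j,k}]-T[y_j]$ is the part of $T_k[X]-T_k[\hat X]$ indexed by the residue of $y_j$. Place $\theta_j$ at that residue, and add over the $j$ with $j(k)=i$ and $k_j=k$. This gives a right vector of norm at most $2^k$.

If such a $j$ exists and $k<\log l$, then maximality of $k_j$ gives $y_{j(k+1)}^{(k)}-y_j^{(k)}\ge21$. Hence $y_{j(k+1)}^{(k)}-y_i^{(k)}\ge11$, and $j(k+1)$ is the successor of $i$ at level $k$. If $k=\log l$, the padded successor has distance greater than $K/l\ge16$.

So Lemma 14 applies with the parameters $l/2^k$, $K/2^k$ and $32\cdot2^kg$. These terms contribute

$$\preceq\Lambda2^k\sum_i\rho\big(x_i^{(k)},y_i^{(k)}\big)\tag{14}$$

at cost $\Lambda B^3(K+lg)$.

*Terms with $k<k_j$.* Put $i'=j(k+1)$, which is determined by $i$, and $X'=x_{i'}^{(k)}$. Let

$$\sigma_i=\big(X\bmod64,\ X'\bmod64,\ \operatorname{len}(X'-X)\big),$$

and let $\hat\sigma_i$ be the same triple for the guesses. Since $k<k_j$, we have $\hat X'-\hat X\le24$, and $y_j$ also lies in the $(k+1)$-window of $\lfloor\hat X'/2\rfloor$.

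Suppose that $\sigma_i=\hat\sigma_i$. Then $X'-X$ and $\hat X'-\hat X$ both lie in $[0,32)$ and are congruent modulo $64$. So $(X,X')=(\hat X,\hat X')+(64z,64z)$ for an integer $z$. Both windows are shifted from their guessed positions by $64z\cdot2^k$, which is a multiple of both moduli. Therefore

$$u_{j,k}=u_{j,k+1}=y_j+64z\cdot2^k,$$

and the term vanishes.

In general, $T[u_{j,k}]-T[u_{j,k+1}]$ is the part indexed by $y_j\bmod(64\cdot2^k)$ of a left vector $W_i$, which has $64\cdot2^kg$ entries in $[-2,2]$. After adding over $j$, the coefficient vector of $W_i$ has norm at most $2^k$. By the preceding paragraph we may multiply it by $\mathbf 1[\sigma_i\ne\hat\sigma_i]$.

Lemma 6 with the statistic $(i,\sigma_i)$ bounds the total by $2^{k+1}\sum_i\mathbf 1[\sigma_i\ne\hat\sigma_i]$, at cost $\Lambda lg$. A mismatch of the triples requires a wrong bit or a wrong length. By (11) we again obtain a bound of the form (14).

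Finally, (10) gives

$$2^k\rho\big(x_i^{(k)},y_i^{(k)}\big)\preceq\Lambda\sum_{h\ge k}2^h\phi_h(x_i,y_i).$$

Summing over the $1+\log l$ levels in (13) proves the theorem. ∎
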